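# How Many Device Groups Are Too Many? Limits of Exact Client Recruitment in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Before federated training starts, the operator must decide which clients to recruit. Ruan, Zhang, and Joe-Wong solve this problem optimally under limits on cost and expected completion time, but their algorithm is exponential in the number $N$ of device groups. We study how far this dependence can be improved. Unless FPT = W[1], it cannot be replaced by any factor depending on $N$ alone, even when clients are free and all devices agree to within 1% in speed and reliability. The hard instances use numbers with many digits. In contrast, suppose that dataset sizes, prices and scores are polynomially bounded integers, that the deadline, the rates and the gaps between distinct rates lie in a polynomial range, and that speeds differ by at most a polylogarithmic factor. Then we find an exactly optimal recruitment, for any $N$, with quasi-polynomially many steps and completion time tests. This improvement relies on runtimes being exponentially distributed: perturbing their distributions by an inverse polynomial amount makes the problem strongly NP-hard. The last reduction also answers a question of Eppstein and Lueker.

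**Index Terms**—Federated Learning, Client Recruitment, Lower Bounds, Parameterized Complexity

## 1 Introduction

Federated learning [2] trains a shared model on data that stays on its owners' devices. These devices differ in speed and reliability, and a synchronous round lasts until the slowest one reports or a deadline passes. An operator who signs up clients in advance must therefore weigh each dataset against the delay its device may cause.

Ruan, Zhang, and Joe-Wong [1] formulate this decision as the **client recruitment** problem and solve it exactly. They divide the $K$ candidates into $N$ groups of identical devices and fill a table with one dimension per group. The running time is $O(KI_cI_s\prod_{z=1}^N M_t^z)$, where $I_c$ is the budget, $I_s$ is the total discretized score, and $M_t^z$ bounds the number of recruits from group $z$. The product is harmless for the one or two groups in their experiments. If every device is measured individually, however, the table can range over $2^K$ count vectors. Their NP-hardness proof does not explain this growth, since it drops the time constraint. We thus ask: *how much of the exponential dependence on the number of device groups can be removed without giving up optimality?*

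This question presents three **challenges**. First, *Knapsack reductions do not address it*. When clients are free and equally good, the operator only chooses $N$ counts, each with diminishing returns, and such problems are often easy for small $N$. Second, *rounding does not give exact answers*. The completion times of $2^K$ recruitments can be exponentially close, so a coarse table cannot tell which ones meet the limit. Third, *the runtime distribution is a modeling choice*, and an improvement may not survive a small change to it.

The **contributions of this paper** are:

- We prove a *parameterized lower bound*. Unless FPT = W[1], the product $\prod_z M_t^z$ cannot be replaced by a function of $N$ times a polynomial in the input length. This holds with zero prices, zero scores and nearly identical devices, when numbers are written in binary (Proposition 1).
- We prove that *nearly exponential runtimes make the problem strongly NP-hard*, even with identical datasets and zero prices (Proposition 2).
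- We give an *exact algorithm whose exponent does not depend on $N$*. For exponential runtimes, it takes quasi-polynomially many steps and completion time tests when the data, prices and rates have polynomial range and resolution and the speed ratio is polylogarithmic (Proposition 3).

We review related works in Section 2 and restate the problem in Section 3. Section 4 analyzes the completion time. We prove the lower bounds in Section 5, give the algorithm in Section 6, and conclude in Section 7.

## 2 Related Works

**Client recruitment.** The closest work is [1], whose model we adopt. Other papers apply recruitment to clinical data [3] or study dynamic pricing for arriving clients [4]. We know of no earlier lower bound in terms of $N$, and of no exact algorithm that avoids exponential dependence on it.

**Selecting random variables.** Eppstein and Lueker [5] study choosing a given number of independent discrete variables to optimize an expected extreme value. For maximizing the expected minimum, or equivalently minimizing the expected maximum, they give a polynomial algorithm when the number of support points is constant. They leave the general case open, and we are not aware of an earlier answer. Hardness results and approximation schemes for *maximizing* the expected maximum [6, 7, 8] concern the opposite direction.

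**Convex maximization.** Replacing a convex objective by its tangent is standard [5, 9]. It gives exact algorithms for suitable problems of fixed rank [9], but the rank of the completion time grows with $N$. Norm maximization over a polytope is W[1]-hard in the dimension [10]. Proposition 1 is similar in spirit, but must produce the quadratic form from exponential runtimes alone.

Our algorithm borrows two further ideas. Splicing two solutions at a common dynamic programming state goes back to Gusfield [11], and applying the pigeonhole principle to logarithmically many small weights goes back to Eisenbrand and Shmonin [12]. We combine them with strict convexity and the Sauer–Shelah lemma [13].

## 3 Client Recruitment Background

### 3.1 The Recruitment Problem

Client $k$ has $n_k$ samples, a price $c_k$ and a quality score $s_k$. As in [1], we take $c_k$ and $s'_k=n_ks_k$ to be integers in suitable units. A device in group $z$ is active with probability $p_z=q_r^z/(q_f^z+q_r^z)$, where $q_f^z,q_r^z$ are its failure and recovery probabilities. Any availability $p_z\in(0,1)$ can occur. An active device has an exponential runtime with rate $\lambda_z$, and each of the $T$ rounds ends by the deadline $E_0$.

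A recruitment $x\in\{0,1\}^K$ takes $m_z$ clients from group $z$ and has $n_x=\sum_kx_kn_k$ samples. Define
$$\pi_x=\prod_zp_z^{m_z},\qquad G_x(y)=\prod_z(1-e^{-\lambda_zy})^{m_z},\qquad H(x)=\pi_x\int_0^{E_0}G_x(y)\,dy. \tag{1}$$
These depend only on the count vector $m$, so we also write $G_m$ and $H(m)$. By equations (13) and (15) of [1], the expected completion time is $T(E_0-H(x))$. The time limit $I_t$ therefore becomes the threshold $\theta=E_0-I_t/T$.

**Problem 1.** *Client Recruitment [1, Problem 2]*
$$\min_{x\ne0}\ \frac1{n_x}\sum_kx_kn_ks_k+n_x^{-0.5}\qquad\text{s.t.}\quad H(x)\ge\theta,\quad\sum_kx_kc_k\le I_c.$$

### 3.2 Measuring Running Time

The algorithm of [1] builds a table of recruitments and then scans it, counting each test $H(x)\ge\theta$ as one step. Since $H$ involves transcendental numbers, we separate these two stages.

An algorithm **shortlists** an instance if it outputs a list of recruitments that contains an optimal one, whenever the instance is feasible. One test per entry then solves the problem. We measure shortlisting in ordinary bit operations. A lower bound for shortlisting is also a lower bound for solving.

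Below, $a\pm b$ denotes a number within $b$ of $a$.

## 4 Completion Time Analysis

Both Proposition 1 and our algorithm rest on one fact: a few devices of different speeds cannot cancel each other's effect on the completion time. To state it, let
$$\varphi_0(t)=\ln\frac{1-e^{-t}}t,\qquad\varphi_1(t)=1+t\varphi_0'(t)=\frac t{e^t-1}.$$

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge1$ and $V\ge\max\{12,\Lambda,D\}$. Let $\lambda_1,\dots,\lambda_D\in[1/V,\Lambda]$ differ pairwise by at least $1/V$. For $\varphi\in\{\varphi_0,\varphi_1\}$ and reals $c,e_i$ with $\max_i|e_i|\ge1$, put $\Phi(y)=c+\sum_ie_i\varphi(\lambda_iy)$. Then*
$$\int_{1-1/V}^1\min\{\Phi(y)^2,1\}\,dy\ \ge\ \exp(-C_0\Lambda^2D\ln^2V).$$

*Proof.* Scaling $\Phi$ down, we may assume $|e_1|=\max_i|e_i|=1$. Let $a=\Lambda^{-2}$, $I=[1-1/V,1]$, and $\Omega=\{y\in\mathbb C:|y-1|\le1+a\}$. We use the series
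$$\varphi_1(t)=1-\frac t2+\sum_{j\ge1}(-1)^{j-1}\frac{2\zeta(2j)}{(2\pi)^{2j}}t^{2j},\qquad|t|<2\pi. \tag{2}$$

*$\Phi$ is bounded on $\Omega$.* Let $y\in\Omega$ and $t=\lambda_iy$. If $|t|\le\pi$, then (2) gives $|\varphi_0'(t)|\le1$ and $|\varphi_1(t)|\le1+\pi$. Otherwise $|y|^2>\pi^2a$, so
$$2\operatorname{Re}y\ge|y|^2-3a\ge|y|^2/2.$$
Hence $\operatorname{Re}t\ge|t|/(2\Lambda)$. Since $|e^t-1|\ge\operatorname{Re}t$, we get $|\varphi_1(t)|\le2\Lambda$ and $|\varphi_0'(t)|\le\Lambda$.

Integrating $\varphi_0'$ from $0$, both choices of $\varphi(\lambda_iy)$ are analytic on $\Omega$ and bounded by $5\Lambda^2$. Thus $|\Phi-c|\le5V^3$. If $|c|>5V^3+1$, the integral equals $1/V$ and we are done. So assume $|\Phi|\le V^4$ on $\Omega$. Cauchy's estimate then gives $|\Phi'|\le2V^4$ on $I$.

*$\Phi$ is not too small near $0$.* Write $q(s)=s\prod_{i\ge2}(s-\lambda_i^2)=\sum_{j=1}^Dq_js^j$. Then $\sum_j|q_j|\le V^{3D}$, while
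$$\Big|\sum_jq_j\sum_ie_i\lambda_i^{2j}\Big|=|q(\lambda_1^2)|\ge V^{-2D}.$$
So $|\sum_ie_i\lambda_i^{2j}|\ge V^{-5D}$ for some $1\le j\le D$. By (2), the coefficient of $t^{2j}$ in $\varphi$ has magnitude at least $(2\pi)^{-2j}/j\ge V^{-2j}$. Since $a/2\ge V^{-3}$, Cauchy's estimate gives
$$\max_{|y|=a/2}|\Phi(y)|\ge V^{-13D}. \tag{3}$$

*Smallness on $I$ would spread to $0$.* Put $\Psi=\Phi/V^4$, and choose the integer $d\ge0$ with $V^{-d-1}<\max_I|\Psi|\le V^{-d}$. The Taylor coefficients of $\Psi$ at $1$ are bounded by $1$. Its Taylor polynomial $P$ of degree $d$ therefore satisfies $|P|\le2V^{-d}$ on $I$.

By Bernstein's lemma [14], a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^d$ at every complex $w$. We apply this with $w=2V(y-1)+1$. On $|y-1|\le1/16$, we get $|P|\le2V^{-d}(V/2)^d$, and hence $|\Psi|\le3\cdot2^{-d}$.

Now apply Hadamard's three circles theorem with radii $1/16$, $1+a/2$ and $1+a$. The inner circle receives exponent
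$$\frac{\ln((1+a)/(1+a/2))}{\ln(16(1+a))}\ge\frac a{16}.$$
Thus $|\Psi|\le3\cdot2^{-da/16}$ on $|y-1|\le1+a/2$. Comparing with (3) gives $d=O(\Lambda^2D\ln V)$.

Finally, let $\varepsilon=V^{-d-1}$. By the bound on $\Phi'$, we have $|\Phi|\ge\varepsilon/2$ on a subinterval of $I$ of length $\varepsilon/(4V^4)$. The integral is at least $\varepsilon^3/(16V^4)$. □

Let $\mu_x$ be the distribution on $[0,E_0]$ with density proportional to $G_x$, and let
$$Y=\min\{E_0,\ \ln(2K)/\lambda_{\min}\}. \tag{4}$$
The next lemma lets us apply Lemma 1 under $\mu_x$.

**Lemma 2.** *If $V\ge2K$, then every $\mu_x$ has density at least $1/(4E_0)$ on $[(1-1/V)Y,\,Y]$.*

*Proof.* Since $G_x$ is nondecreasing, its integral is at most $E_0G_x(E_0)$. Either $Y=E_0$ or $G_x(Y)\ge1-Ke^{-\lambda_{\min}Y}=1/2$. In both cases $G_x(Y)\ge G_x(E_0)/2$. Each factor of $G_x$ is concave and vanishes at $0$, so $G_x(y)\ge(y/Y)^KG_x(Y)\ge G_x(Y)/2$ on the interval. □

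## 5 The Limits of Optimal Recruitment

### 5.1 The Number of Device Groups

We first remove prices and scores, so that the operator simply maximizes $n_x$ within the time limit. The algorithm of [1] then uses $K^{O(N)}$ arithmetic operations.

**Proposition 1.** *Restrict Problem 1 to instances with $c_k=s_k=0$, $E_0=1$, $\lambda_z\in[1,1.01]$ and $p_z\in[0.99,1)$, with all numbers written in binary. Unless FPT = W[1], no algorithm shortlists these instances in time $F(N)$ times a polynomial in the input length, for any computable function $F$.*

Intuitively, dataset sizes let us reward any concave function of a group's count. If the completion time supplies an exactly matching convex term, the curvatures cancel and we can reward an arbitrary set of counts. The following construction supplies this term for $r$ counts at once.

Let $r,M$ be positive integers, $K=2r^2M$, and let $V\ge12rK$ be an integer. For each $(i,j)\in[r]^2$, create two groups of $M$ clients:

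- a *plain* group with rate $\lambda_i=1+i/V$;
- a *tuned* group with rate $\lambda_i(1+\epsilon_{ij})$.

For $u\in\{0,\dots,M\}^r$, let $m(u)$ take $u_j$ clients from each tuned group $(i,j)$ and $M-u_j$ from the corresponding plain group. Write $J(m)=\int_0^1G_m$.

**Lemma 3.** *In time polynomial in $K$ and $\ln V$, we can compute rationals $\tau>0$ and $\epsilon_{ij}$ such that, for all $u\in\{0,\dots,M\}^r$,*
$$\ln J(m(u))=\ln J(m(0))+\sum_j\xi_ju_j+\tau^2\big(\|u\|^2\pm0.01\big). \tag{5}$$
*Here $\tau,|\epsilon_{ij}|,|\xi_j|\le V^{-2}$. Polynomially many bits of the reals $\xi_j$ and $\ln J(m(0))$ can be computed in polynomial time.*

*Proof.* Call a quantity *moderate* if it is bounded by $\exp(\mathrm{poly}(r,\ln V))$, independently of $\tau$. Expectations are under $\mu_{m(0)}$, which involves only plain groups.

Let $\Sigma$ be the covariance matrix of the $r$ functions $\varphi_1(\lambda_iy)$. Here $Y=1$, so Lemmas 1 and 2, with $\Lambda=2$, bound its least eigenvalue below by $\exp(-4C_0r\ln^2V)/(4r)$. By approximating $\sqrt2\,\Sigma^{-1/2}$, we obtain a rational matrix $Q$ with moderate entries and
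$$\|Q^\top\Sigma Q-2\,\mathrm{Id}\|\le\frac1{100rM^2}.$$

Set $\epsilon_{ij}=\tau Q_{ij}$, and define
$$\chi_j(y)=\sum_i\ln\frac{1-e^{-\lambda_i(1+\epsilon_{ij})y}}{1-e^{-\lambda_iy}},\qquad\xi_j=\mathbb E\chi_j,\qquad Z=\sum_ju_j\chi_j.$$
Then $J(m(u))/J(m(0))=\mathbb Ee^Z$. Taylor expansion in $\epsilon_{ij}$ gives, uniformly for $y\in(0,1]$,
$$Z=\tau\sum_i(Qu)_i\,\varphi_1(\lambda_iy)+O(\tau^2).$$
Consequently,
$$\ln\mathbb Ee^Z=\mathbb EZ+\tfrac12\operatorname{Var}Z+O(\tau^3)=\sum_j\xi_ju_j+\tau^2(\|u\|^2\pm0.005)+O(\tau^3).$$
All implied constants are moderate. A sufficiently small $\tau=\exp(-\mathrm{poly}(r,\ln V))$, taken to be a power of two, gives (5) and the size bounds.

It remains to compute the integrals over $[0,1]$. Every integrand is analytic on $|y|\le2$ and bounded there by $2^{O(K)}$, and $J(m(0))\ge2^{-O(K)}$. Integrating polynomially many terms of the power series therefore gives polynomially many bits. □

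We now prove Proposition 1.

*Proof.* (Proposition 1) We reduce from finding a clique of size $h\ge2$, which is W[1]-hard in $h$ [15]. Let the graph have vertices $0,\dots,\nu-1$, and put $M=\nu^2$.

*Encoding the clique.* Use $r=h+\binom h2$ variables in $\{0,\dots,M\}$: one variable $u_\alpha$ for each $\alpha\in[h]$, and one variable $u_{\alpha\beta}$ for each $\alpha<\beta$. Impose
$$u_{\alpha\beta}=u_\alpha+\nu u_\beta. \tag{6}$$
Give $u_\alpha$ the allowed set $\{0,\dots,\nu-1\}$, and give $u_{\alpha\beta}$ the allowed set $\{v+\nu v':vv'\text{ is an edge}\}$. Renumber the variables $u_1,\dots,u_r$ and their sets $S_1,\dots,S_r$. A clique exists if and only if (6) has a solution with every $u_j\in S_j$.

Take the $N=2r^2$ groups described above. Call a count vector *valid* if it equals $m(u)$ for some $u$ satisfying (6). Every valid vector has total $|m|=\bar m:=r^2M$, and $m(0)$ is valid.

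Validity is a system of $O(r^2)$ integer linear equations. On any count vector, their residuals are smaller than $3\nu M$ in magnitude. Multiplying the equations by successive powers of $3\nu M$ and adding gives one equivalent equation $b\cdot m=b^*$. Set
$$B=\max_z|b_z|,\qquad\kappa=\frac1{1000KB},\qquad V=\frac{10rK}\kappa.$$
Then $\ln V=O(r^2\ln M)$, and $|b\cdot m-b^*|\le KB$ for every $m$. Choose the rates by Lemma 3. They lie in $[1,1+2r/V]\subseteq[1,1.01]$.

Let $z_j$ denote the tuned group $(1,j)$. We build one instance for each $t\in\{0,\dots,rM^2\}$.

*The time constraint.* Put $\tilde\xi_z=\xi_j$ if $z=z_j$, and $\tilde\xi_z=0$ for all other groups. Choose rationals $p_z,\theta$ with
$$\ln p_z=-\kappa(b_z+2B)-\tilde\xi_z\pm\frac{\tau^2}{100K},\qquad\ln\theta=\ln H(m(0))+\tau^2(t-0.5\pm0.1).$$
Then $0<-\ln p_z\le0.004/K$, as required.

Let $J_1(l)=\int_0^1(1-e^{-y})^l\,dy$. Since $\lambda\,\partial_\lambda\ln(1-e^{-\lambda y})=\varphi_1(\lambda y)\in[0,1]$, every $m$ satisfies
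$$0\le\ln J(m)-\ln J_1(|m|)\le2rK/V=\kappa/5. \tag{7}$$
We distinguish three cases.

1. If $|m|>\bar m$, then $J_1(|m|)\le(1-e^{-1})J_1(\bar m)$. By (7), $\ln H(m)\le\ln H(m(0))-0.4$, so $m$ is infeasible.
2. If $|m|=\bar m$ and $b\cdot m>b^*$, then
$$\ln H(m)-\ln H(m(0))\le-\kappa+\kappa/5+K/V^2+\tau^2/50<-\tau^2,$$
so $m$ is again infeasible.
3. If $m=m(u)$ is valid, the linear terms in (5) cancel against $\ln\pi_m$. Thus $\ln H(m)=\ln H(m(0))+\tau^2(\|u\|^2\pm0.03)$, and $m$ is feasible exactly when $\|u\|^2\ge t$.

*The dataset sizes.* Define
$$\omega_j(l)=\mathbf 1(l\in S_j)-(r+1)l^2,\qquad R=3r(r+2)M^2.$$
Each $\omega_j$ is concave on the integers. Give every client of group $z$ a dataset of size $R(2KB+b_z)$. For the $l$-th client of group $z_j$, add $\omega_j(l)-\omega_j(l-1)$ to this size.

All sizes are positive and nonincreasing within each group. The most data obtainable with counts $m$ is therefore
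$$n(m)=R\,(2KB|m|+b\cdot m)+\sum_j\big(\omega_j(m_{z_j})-\omega_j(0)\big).$$
Consider the target
$$n^*=R\,(2KB\bar m+b^*)+r-(r+1)t-\sum_j\omega_j(0).$$
In $n(m)-n^*$, the terms not multiplied by $R$ sum to less than $R$ in magnitude. So $n(m)\ge n^*$ forces either $|m|>\bar m$, or $|m|=\bar m$ and $b\cdot m\ge b^*$.

*Combining the two.* Suppose that $m$ is feasible and $n(m)\ge n^*$. By cases 1 and 2, $m=m(u)$ is valid. By case 3, $\|u\|^2\ge t$. The inequality $n(m)\ge n^*$ now reads
$$\#\{j:u_j\in S_j\}-(r+1)(\|u\|^2-t)\ge r.$$
Hence every $u_j\in S_j$, and $u$ encodes a clique. Conversely, if $u$ encodes a clique, then $m(u)$ is feasible and reaches $n^*$ in the instance with $t=\|u\|^2$.

Thus, if a clique exists, some instance has the property that all its optimal recruitments encode cliques. We can find one by scanning the shortlists of all $rM^2+1$ instances. Each instance is built in polynomial time and has $N=O(h^4)$, which proves the claim. □

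### 5.2 The Runtime Distribution

The instances above need numbers with many digits. We next show that short numbers suffice for hardness once runtimes may deviate slightly from the exponential distribution. Here $G_x$ in (1) becomes $\prod_kF_k(y)^{x_k}$, where $F_k$ is the runtime distribution function of client $k$.

**Proposition 2.** *Fix $C\ge1$. Shortlisting is NP-hard when $n_k=1$, $c_k=s_k=0$, all availabilities are equal, $E_0=O(\ln K)$, and each runtime is within total variation distance $K^{-C}$ of the exponential distribution of rate $1$. All input numbers have polynomially bounded numerators and denominators.*

*Proof.* Take a Clique instance with $K$ vertices and target size $2\le h\le K$. List the edges as two-element sets, then append singletons until every vertex lies in exactly $K$ sets. Call the resulting list $e_1,\dots,e_d$. Put
$$t_0=\lceil C\ln K\rceil,\qquad\gamma=\frac1{4dK3^{t_0}},\qquad\alpha_j=1-2\gamma(d+1-j).$$
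Note that $\alpha_j^h\ge1/2$. Let $l_j$ be $\alpha_j^{-h}/d$ rounded to the nearest multiple of $\gamma^2/(8d^2)$. Starting at $t_0$, lay out consecutive half-open intervals $I_j$ of lengths $l_j$, and let $E_0\le t_0+3$ be their final endpoint. Define
$$F_k(y)=\begin{cases}1-e^{-y},&y<t_0,\\\alpha_j\big(1-\gamma\mathbf 1(k\in e_j)\big),&y\in I_j,\\1,&y\ge E_0.\end{cases}$$
This function is nondecreasing because $(2d+1)\gamma\le e^{-t_0}$ and $\alpha_{j+1}(1-\gamma)\ge\alpha_j$. It differs from the exponential distribution only on a tail of mass $e^{-t_0}\le K^{-C}$.

Let $S$ be a set of $h$ clients spanning $e(S)$ edges. Since $(1-\gamma)^i=1-\gamma i+\gamma^2\mathbf 1(i=2)$ for $i=0,1,2$,
$$\int_0^{E_0}\prod_{k\in S}F_k=\int_0^{t_0}(1-e^{-y})^h\,dy+1-\frac{\gamma Kh}d+\frac{\gamma^2}d\Big(e(S)\pm\frac18\Big). \tag{8}$$
Only the last term depends on $S$. Give all clients availability $p=1-1/K$, so that $p^h\ge1/4$. Then cliques exceed all other $h$-sets in $H$ by at least $3\gamma^2/(16d)$. This gap is inverse polynomial, so numerical integration yields a threshold $\theta$ inside it with polynomially bounded numerator and denominator.

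Subsets of feasible recruitments are feasible. Hence, if an $h$-clique exists, every optimal recruitment is a clique of size at least $h$, and scanning a shortlist finds one. □

If we move the mass below $t_0$ to $t_0$, the runtimes become discrete. Their expected maximum is $E_0$ minus the right side of (8) without its first term. Choosing $h$ independent discrete variables to minimize the expected maximum is therefore strongly NP-hard. Subtracting each variable from $E_0$ gives the same conclusion for the max-min problem left open in [5].

## 6 The Optimal Recruitment with Short Inputs

We return to exponential runtimes and show that, for short numbers and comparable speeds, the number of groups can be removed from the exponent.

**Proposition 3.** *Let $U\ge\max\{12,K\}$ be an integer. Suppose that $n_k,c_k,s'_k$ are integers in $[0,U]$, that $E_0$ and all rates lie in $[1/U,U]$, and that distinct rates differ by at least $1/U$. Let $\Lambda=\max\{1,\lambda_{\max}Y\}$, with $Y$ as in (4). Then Algorithm 1 shortlists Problem 1 in time $\exp(O(\Lambda^4\ln^7U))$ times a polynomial in the input length. The number of groups, the availabilities and the two limits are unrestricted.*

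For $U=K^{O(1)}$, this is quasi-polynomial whenever either $\lambda_{\max}/\lambda_{\min}$ or $\lambda_{\max}E_0$ is polylogarithmic in $K$. The experiments of [1] have values at most $2$ and $3$, respectively. By Proposition 2, the same guarantee for nearly exponential runtimes would put NP in quasi-polynomial time.

Intuitively, we guess the tangent of $\ln H$ at the optimum to polylogarithmically many digits. This precision does not identify the optimum. We show, however, that it leaves few competitors, so a dynamic program can keep them all.

### 6.1 Bounding the Number of Competitors

Define the *load* of $x$ as $\sum_kx_k(1,n_k,c_k,s'_k)$. It determines both the objective and the cost, and it takes at most $W=(U^2+1)^4$ values. Group the clients into *speed classes* by their distinct rates $\lambda_i$. The *profile* of $x$ lists its number of clients $m_i(x)$ in each class. Set
$$V=2U^2,\qquad D=\lceil\log_2W\rceil+1,\qquad L=(K+1)^D,\qquad\eta=\frac{\exp(-C_0\Lambda^2D\ln^2V)}{100KV}.$$
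Thus $\ln(1/\eta)=O(\Lambda^2\ln^3U)$.

Let $x^*$ maximize $H$ among the recruitments with a given load. With expectations under $\mu_{x^*}$, put
$$\psi(\lambda)=\mathbb E\ln(1-e^{-\lambda y}).$$
Call positive weights $\beta_i$ *accurate* if, for some constant $c$, we have $|\ln\beta_i-\psi(\lambda_i)-c|\le\eta$ for all $i$. The *merit* of $x$ is
$$\sigma(x)=\pi_x\prod_i\beta_i^{m_i(x)}.$$
A *competitor* is a recruitment with the same load as $x^*$ and at least its merit.

**Lemma 4.** *For accurate weights, the competitors have at most $L$ distinct profiles.*

*Proof.* Let $\Delta_x=\ln\big(\pi_xG_x/(\pi_{x^*}G_{x^*})\big)$. If $x$ has the load of $x^*$, then optimality and Jensen's inequality give
$$\mathbb Ee^{\Delta_x}=H(x)/H(x^*)\le1,\qquad\mathbb E\Delta_x\le0. \tag{9}$$
Such an $x$ has as many clients as $x^*$, so accuracy gives $\mathbb E\Delta_x=\ln(\sigma(x)/\sigma(x^*))\pm K\eta$. Every competitor therefore has $\mathbb E\Delta_x\ge-K\eta$.

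Let $\mathcal A$ be a set of at most $D$ speed classes. We claim that two competitors $x,x'$ with the same load within $\mathcal A$ have the same profile on $\mathcal A$.

Let $\hat x$ follow $x'$ on $\mathcal A$ and $x$ elsewhere, and let $\check x$ do the opposite. Both have the load of $x^*$, and $\Delta_{\hat x}+\Delta_{\check x}=\Delta_x+\Delta_{x'}$. Applying (9) to $\check x$ gives $\mathbb E\Delta_{\hat x}\ge-2K\eta$.

Since $e^t-1-t\ge\frac13\min\{t^2,1\}$, both $\Delta=\Delta_x$ and $\Delta=\Delta_{\hat x}$ satisfy
$$\mathbb E\min\{\Delta^2,1\}\le3\,\mathbb E[e^\Delta-1-\Delta]\le6K\eta.$$
Their difference $\Phi=\Delta_x-\Delta_{\hat x}$ thus satisfies
$$\mathbb E\min\{\Phi^2,1\}\le24K\eta. \tag{10}$$

Put $e_i=m_i(x)-m_i(x')$ for $i\in\mathcal A$. These integers sum to zero, because the load includes the number of clients. Hence $\Phi$ is a constant plus $\sum_{i\in\mathcal A}e_i\varphi_0(\lambda_iy)$.

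Now measure time in units of $Y\ge1/(2U)$. The rates then lie in $[1/V,\Lambda]$ and are $1/V$ apart. Moreover, $Y/E_0\ge1/V$. If some $e_i\ne0$, Lemmas 1 and 2 give
$$\mathbb E\min\{\Phi^2,1\}\ge\frac{\exp(-C_0\Lambda^2D\ln^2V)}{4V}=25K\eta,$$
contradicting (10). This proves the claim. So the competitors show at most $W<2^D$ profiles on $\mathcal A$.

Represent a profile by the set $\{(i,l):1\le l\le m_i\}$, within a ground set of size $K$. Any $D$ ground elements involve at most $D$ speed classes, so they cannot be shattered. The Sauer–Shelah lemma [13] states that a family of subsets of a $K$-set that shatters no $D$-set has at most $\sum_{j<D}\binom Kj\le L$ members. □

### 6.2 Finding the Optimum

Accurate weights depend on the unknown $x^*$, but we can enumerate all the possibilities.

**Lemma 5.** *In time $\exp(O(\Lambda^4\ln^7U))$ times a polynomial in the input length, we can list a set $\mathcal B$ of rational weight vectors that contains an accurate one for every $x^*$.*

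*Proof.* We have $\lambda\psi'(\lambda)=\mathbb E\varphi_1(\lambda y)$, which lies in $[0,1]$ for real $\lambda>0$. Cover $[1/U,U]$ by $O(\ln U)$ intervals $[\lambda_0,5\lambda_0/4]$ with $\lambda_0\in[1/U,U]$.

On the complex disc $|\lambda-\lambda_0|\le\lambda_0/2$ we have $\operatorname{Re}\lambda\ge|\lambda|/3$. Hence $|\varphi_1(\lambda y)|\le3$, and $|\psi(\lambda)-\psi(\lambda_0)|\le3$. Expand $\psi(\lambda)-\psi(1/U)$ in the variable $s=2(\lambda-\lambda_0)/\lambda_0$. The constant term lies in $[0,2\ln U]$, all other coefficients lie in $[-3,3]$, and $0\le s\le1/2$ on the interval.

Keeping $O(\ln(1/\eta))$ terms and rounding them to a rational grid of spacing between $\eta/8$ and $\eta/4$ gives error at most $\eta/2$. Enumerate all such coefficients for all intervals. For each choice, evaluate the polynomials at the rates and exponentiate, with logarithmic error at most $\eta/2$. The number of choices is
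$$\exp\big(O(\ln U\cdot\ln(1/\eta)\cdot\ln(U/\eta))\big)=\exp(O(\Lambda^4\ln^7U)).\qquad\square$$

**Algorithm 1** *Guess and Shortlist.*

```
procedure SHORTLIST
  for each weight vector β in 𝓑 do
    table ← {the empty recruitment}
    for k = 1 to K do
      add to table a copy of each entry with client k recruited
      among entries with equal load and profile, keep one of highest merit
      among entries with equal load, keep at most L of highest merit
    output all entries of table
```

*Proof.* (Proposition 3) Among recruitments with the load of an optimal one, let $x^*$ maximize $H$. Then $x^*$ is itself feasible and optimal. Consider an iteration with accurate weights, which exists by Lemma 5. Let $x^*_{\le k}$ be the restriction of $x^*$ to the first $k$ clients.

We show by induction that after step $k$, the table has an entry with the load and profile of $x^*_{\le k}$ and at least its merit. Such an entry exists after the copying step, and the first pruning rule preserves one.

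Suppose the second rule removes it. Then $L$ entries with the same load and other, distinct profiles have at least its merit. Extend each of them by the clients of $x^*$ after $k$. Since merit is multiplicative, these extensions are competitors. Together with $x^*$ they have $L+1$ distinct profiles, contradicting Lemma 4.

The final table thus contains some $x$ with the load and profile of $x^*$ and with $\sigma(x)\ge\sigma(x^*)$. Equal profiles give $G_x=G_{x^*}$, and the merit inequality then gives $\pi_x\ge\pi_{x^*}$. So $H(x)\ge H(x^*)$, and $x$ is optimal.

The table never exceeds $2WL=\exp(O(\ln^2U))$ entries, and all merits are rational. The running time follows from Lemma 5. □

## 7 Conclusion

This paper examines how far the dependence of exact client recruitment on the number of device groups can be improved. For inputs written in binary, that number must stay in the exponent unless FPT = W[1]. For short inputs and comparable speeds, it can be removed at quasi-polynomial cost. That improvement fails for nearly exponential runtimes, unless NP has quasi-polynomial algorithms.

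The exponent in Proposition 3 is large, and we do not propose Algorithm 1 for deployment. Two cases also remain unresolved for exponential runtimes with short inputs. We do not know whether polynomial time is possible when speeds are comparable, or whether quasi-polynomial time is possible when they differ by a polynomial factor.

## References

[1] Y. Ruan, X. Zhang, and C. Joe-Wong. How valuable is your data? Optimizing client recruitment in federated learning. Extended version of a paper in *WiOpt*, 2021. Numbering refers to the extended version.

[2] H. B. McMahan, E. Moore, et al. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

[3] Client recruitment for federated learning in ICU length of stay prediction. *arXiv:2304.14663*, 2023.

[4] X. Wang, S. Zheng, and L. Duan. Dynamic pricing for client recruitment in federated learning. *arXiv:2203.03192*, 2022.

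[5] D. Eppstein and G. Lueker. The minimum expectation selection problem. *arXiv:cs/0110011*, 2001.

[6] A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. *arXiv:2012.07935*, 2020.

[7] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and selection-stopping problems. *arXiv:2007.13121*, 2020.

[8] Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. *arXiv:2609.03685*, 2026.

[9] S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete & Computational Geometry*, 32, 2004.

[10] C. Knauer, S. König, and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry*, 53, 2015.

[11] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

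[12] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34, 2006.

[13] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 1995.
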